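# Exact Pseudo-dimension and Optimal Sample Complexity of Hyperparameter Tuning in Label Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation predicts the missing labels of a graph from a few known ones, and its accuracy depends on a hyperparameter. Du, Huang and Sharma (2025) proved that three standard families have pseudo-dimension $\Theta(\log n)$ on $n$-node graphs, so $O(\log n/\epsilon^2)$ problem instances suffice for tuning. We determine both the pseudo-dimension and the sample complexity sharply. Let $K=n$ for the local and global consistency family, and let $K$ be the number of *labeled* nodes for the smoothing-based and normalized adjacency families. The pseudo-dimension is $\log_2(nK)+\log_2\log_2 n+O(1)$. The optimal number of instances is $\Theta(\log K/\epsilon^2)$, so for two of the three families it does not depend on the size of the graph. More precisely, the minimax excess risk from $m$ instances is asymptotic to $\sqrt{\ln K/(2m)}$. The order of the sample complexity is unchanged on connected unweighted graphs. We also obtain sharp bounds for families with $p$ hyperparameters.

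## 1 Introduction

Graph-based semi-supervised learning is designed for data with few labels and many unlabeled points. Its classical algorithms spread the labels along a similarity graph by solving a linear system. A hyperparameter sets how far the labels travel, how much they are trusted, or how degrees are normalized. When many problems come from one domain, this hyperparameter can be learned from past instances.

Du, Huang and Sharma (2025) asked how many instances are needed. Their main result is that three such families have pseudo-dimension $\Theta(\log n)$. This gives an upper bound on the sample complexity, but not a matching lower bound, because the losses in their shattering construction vary by only $1/n$. It also does not show whether unlabeled nodes make tuning harder. We answer this question for each family, and the answers differ.

### 1.1 Contributions

Consider instances with $n$ nodes, at most $\ell$ of them labeled.

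| Family | Pseudo-dimension | Instances for excess risk $\epsilon$ |
|---|---|---|
| All three (Du et al., 2025) | $\Theta(\log n)$ | $O(\log n/\epsilon^2)$ |
| Local and global consistency | $2\log_2 n+\log_2\log_2 n+O(1)$ | $\Theta(\log n/\epsilon^2)$ |
| Smoothing-based; normalized adjacency | $\log_2(n\ell)+\log_2\log_2 n+O(1)$ | $\Theta(\log \ell/\epsilon^2)$ |

- We find the pseudo-dimension, and the fat-shattering dimension at all scales up to $1/4$, within an additive constant (Theorem 3.1).
- We find the minimax excess risk, including its leading constant (Theorem 3.2). This removes the dependence on $n$ for two families. For the third, $\log n$ is necessary even with two labeled nodes. The rates hold for any number of classes.
- We prove lower bounds of the same order on connected unweighted graphs (Theorem 3.3).
- We treat several hyperparameters, a direction left open by Du et al. The bounds are sharp for $p$ damping or smoothing parameters (Theorem 4.1). We also bound the cost of tuning all three original hyperparameters together (Theorem 4.2).

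### 1.2 Related Work

**Graph-Based Semi-supervised Learning.** The three families are due to Zhou et al. (2003), Delalleau et al. (2005) and Avrachenkov et al. (2012). Balcan and Sharma (2021) study how to learn the graph itself. They, and later Du et al. (2025), obtain shattering from losses that oscillate with the parameter. We use the same idea. The new ingredient is that a *single node* can be made to change its prediction $\Omega(K)$ times at prescribed places. In the construction of Du et al., each unlabeled node changes once. Our upper bounds start from their determinant and root-counting argument.

**Hyperparameter Selection.** We work in the framework of data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan, 2020). Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) give general pseudo-dimension bounds for several hyperparameters. Their lower bounds concern general classes of objectives rather than label propagation. No bound that passes through the pseudo-dimension of the instance loss can be independent of $n$ here. We instead sample one node from each instance, a device used for graph neural networks by Garg et al. (2020) and by Du et al. The expression $\sqrt{\ln K/(2m)}$ is familiar from prediction with $K$ experts (Cesa-Bianchi et al., 1997).

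## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. Implied constants are absolute unless stated otherwise.

**Graph-based Semi-supervised Learning.** An instance $X$ consists of a symmetric nonnegative weight matrix $W\in\mathbb R^{n\times n}$ with positive degrees $d_i$, true labels $y\in[c]^n$ with $c\ge2$, and a labeled set $L$ with $|L|\le\ell$. Let $D=\operatorname{diag}(d_i)$ and let $\Delta$ be the diagonal indicator matrix of $L$. Let $Y_{ij}=1$ if $i\in L$ and $y_i=j$, and $Y_{ij}=0$ otherwise.

An algorithm computes scores $F\in\mathbb R^{n\times c}$ from $W$ and $Y$. At each node it predicts the class with the largest score, breaking ties by smallest index.

**Hyperparameter Selection.** Let $H_\rho(X)$ be the fraction of the $n$ nodes misclassified under hyperparameter $\rho$, and let $\mathcal H=\{H_\rho\}_\rho$. For a distribution $\mathcal D$ on instances put $H_{\mathcal D}(\rho)=\mathbb E_{X\sim \mathcal D}H_\rho(X)$. A learner maps $m$ independent instances to a value $\hat\rho$. The minimax excess risk is
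$$R_m=\inf_{\hat\rho}\sup_{\mathcal D}\Big(\mathbb E\,H_{\mathcal D}(\hat\rho)-\inf_\rho H_{\mathcal D}(\rho)\Big).$$
Empirical risk minimization (ERM) returns a minimizer of the average training loss.

**Complexity Measures and Generalization Bounds.**

**Definition 1.** Instances $X_1,\dots,X_m$ are *$\gamma$-shattered* if there are reals $w_k$ such that, for every $b\in\{\pm1\}^m$, some $\rho$ satisfies $b_k(H_\rho(X_k)-w_k)\ge\gamma$ for all $k$. The largest such $m$ is $\operatorname{fat}_\gamma(\mathcal H)$. The pseudo-dimension is $\operatorname{Pdim}(\mathcal H)=\sup_{\gamma>0}\operatorname{fat}_\gamma(\mathcal H)$.

Our losses are multiples of $1/n$, so $\operatorname{Pdim}=\operatorname{fat}_{1/(2n)}$. They are jointly Borel in $(\rho,X)$, so the usual measurability conditions for empirical processes hold. We use the following known results.

**Theorem 2.1** (van der Vaart and Wellner, 2011; in this form, Chernozhukov et al., 2014, Corollary 5.1). *Let $\mathcal G$ be a class of functions bounded by $1$ in absolute value. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon\le1$ are at most $(A/\epsilon)^v$ for every finitely supported $Q$, where $A\ge e$ and $v\ge1$. If $Pg^2\le\sigma^2\le1$ on $\mathcal G$, then the empirical measure $P_m$ satisfies*
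$$\mathbb E\sup_{g\in\mathcal G}|(P-P_m)g|=O\Big(\sigma\sqrt{\tfrac{v\ln(A/\sigma)}m}+\tfrac{v\ln(A/\sigma)}m\Big).$$

**Theorem 2.2** (Warren's bound; Goldberg and Jerrum, 1995). *Any $s\ge p$ real polynomials of degree at most $K$ in $p$ variables realize at most $(8eKs/p)^p$ sign vectors in $\{-,0,+\}^s$.*

**Theorem 2.3** (Balanced Gray codes; Bhat and Savage, 1996). *The vectors of $\{0,1\}^m$ can be listed so that each coordinate changes at most $2^m/m+2$ times along the list.*

## 3 Label Propagation-based Families and Optimal Guarantees

### 3.1 Algorithm Families

**Local and Global Consistency ($\mathcal F_\alpha$).** For $\alpha\in(0,1)$ and $S=D^{-1/2}WD^{-1/2}$,
$$F=(1-\alpha)(I-\alpha S)^{-1}Y.$$

**Smoothing-Based ($\mathcal F_\lambda$).** For $\lambda>0$,
$$F=\lambda(D-W+\lambda\Delta)^{-1}Y.$$
Here $L$ must meet every connected component, so that the inverse exists.

**Normalized Adjacency ($\mathcal F_\delta$).** For $\delta\in[0,1]$ and a fixed $\alpha_0\in(0,1)$,
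$$F=(I-\alpha_0D^{-\delta}WD^{\delta-1})^{-1}Y.$$

Set
$$K=n\ \text{ for }\mathcal F_\alpha,\qquad K=\ell\ \text{ for }\mathcal F_\lambda\text{ and }\mathcal F_\delta .$$
We assume $2\le\ell\le n$ and $K\ge8$ throughout. The setting of Du et al. is $\ell=n$.

### 3.2 Pseudo-dimension and Sample Complexity Guarantees

Each of the next three theorems holds for all three families.

**Theorem 3.1.** *For $1/(2n)\le\gamma\le1/4$,*
$$\operatorname{fat}_\gamma(\mathcal H)=\log_2\frac K\gamma+\log_2\log_2\frac K\gamma+O(1),$$
*where the constant depends only on $c$. In particular,*
$$\operatorname{Pdim}(\mathcal H)=\log_2(nK)+\log_2\log_2n+O(1).$$

The sample complexity depends on $K$ alone.

**Theorem 3.2.**

*(a) For all $m\ge1$ and any number of classes, $R_m=\Theta\big(\min\{1,\sqrt{\ln K/m}\}\big)$.*

*(b) For fixed $c$, as $K\to\infty$ and $m/\ln K\to\infty$, uniformly in the remaining parameters,*
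$$R_m=(1+o(1))\sqrt{\frac{\ln K}{2m}}.$$

*ERM attains both upper bounds.*

The lower bound does not rely on finely tuned edge weights.

**Theorem 3.3.** *For all sufficiently large $K$, Theorem 3.2(a) remains true when instances are restricted to connected simple unweighted graphs. For $\mathcal F_\delta$, the constants may depend on $\alpha_0$.*

We outline the arguments here and give full proofs in Appendix A. All of them use a common form of the three families.

**Lemma 3.4.** *Up to multiplying each row by a positive number, the scores solve*
$$(D-\alpha W+\lambda\Delta)F=D^\delta Y,\tag{1}$$
*where $(\alpha,\lambda,\delta)$ is $(\alpha,0,\frac12)$ for $\mathcal F_\alpha$, $(1,\lambda,0)$ for $\mathcal F_\lambda$, and $(\alpha_0,0,\delta)$ for $\mathcal F_\delta$.*

**Upper Bound.** In (1), the parameters $\lambda$ and $\delta$ enter only through the labeled rows. This limits how often one prediction can change.

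**Lemma 3.5.** *As a function of the hyperparameter, the difference of two class scores at a node either vanishes identically or has at most $K-1$ zeros.*

Call an instance together with one of its nodes a *site*. The next lemma turns a count over sites into guarantees for whole instances. The size $n$ appears in its dimension bound but not in its risk bound.

**Lemma 3.6.** *Let $p\ge1$ and $\kappa\ge12$. Suppose that any $N\ge p$ sites receive at most $(\kappa N/p)^p$ prediction vectors as $\rho$ varies. Then*
$$\operatorname{Pdim}(\mathcal H)\le p\big(\log_2(\kappa n)+\log_2\log_2(\kappa n)+O(1)\big),$$
*and the expected excess risk of ERM is at most*
$$\Big(1+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big)\sqrt{\frac{p\ln\kappa}{2m}}+O\Big(\frac{p\ln\kappa}m\Big).$$

**Lower Bound.** We use two classes, written $\pm1$. We build a small base graph whose scores span a space of polynomials. All other nodes, called *probes*, are attached to it by light edges. Each probe reads off a polynomial of our choice without disturbing the others.

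**Lemma 3.7.** *Let $2\le r\le K/4$, and let $\rho_1<\dots<\rho_T$ be any hyperparameter values. For each of $n-2r$ probes, prescribe a sequence in $\{\pm1\}^T$ with at most $r-1$ sign changes. Then there is a connected instance in which the probes are unlabeled and follow their prescribed predictions at $\rho_1,\dots,\rho_T$. The other $2r$ nodes are classified correctly at all these values.*

For Theorem 3.1, blocks of probes take turns tracing one coordinate of a balanced Gray code. For Theorem 3.2, all probes move together, so the loss oscillates by a constant amount. For Theorem 3.3, we replace the edge weights by unweighted paths and ladders.

**Remark 1.** For $\mathcal F_\lambda$ and $\mathcal F_\delta$ with bounded $\ell$, the pseudo-dimension tends to infinity with $n$, yet $O(1/\epsilon^2)$ instances suffice. The hard instances of Du et al. are also learnable at this rate, for all three families. Their components have four nodes, so Lemma 3.6 applies with $\kappa=O(1)$.

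## 4 Multi-parameter Families and Generalization Guarantees

### 4.1 Type-dependent Families

Suppose each instance also assigns a type $\tau(i)\in[p]$ to every node, such as its data source or annotator. With $A=\operatorname{diag}(\alpha_{\tau(i)})$ and $\Lambda=\operatorname{diag}(\lambda_{\tau(i)})$, the $p$-parameter versions of $\mathcal F_\alpha$ and $\mathcal F_\lambda$ are
$$F=(I-AS)^{-1}(I-A)Y\qquad\text{and}\qquad F=(D-W+\Lambda\Delta)^{-1}\Lambda Y.$$
As before, $K=n$ for the first and $K=\ell$ for the second.

**Theorem 4.1.** *For both families and all $p,m,c$, we have $R_m=\Theta(\min\{1,\sqrt{p\ln K/m}\})$. For fixed $c$,*
$$\operatorname{Pdim}(\mathcal H)=p\big(\log_2(nK)+\log_2\log_2n+O(1)\big),$$
*and $R_m=(1+o(1))\sqrt{p\ln K/(2m)}$ as $K\to\infty$ and $m/(p\ln K)\to\infty$.*

### 4.2 The Joint Family

Now let all three parameters in (1) vary, with $\alpha\in(0,1]$, $\lambda\ge0$, $\delta\in[0,1]$ and $(\alpha,\lambda)\ne(1,0)$. Assume that $L$ meets every component.

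**Theorem 4.2.** *Let $t\ge 2$. On instances whose labeled nodes have at most $t$ distinct degrees, the joint family has pseudo-dimension $O(t\log n)$, and $R_m=O(\min\{1,\sqrt{t\log n/m}\})$. Both bounds are tight for bounded $t$.*

One can always take $t=\ell$. The general Pfaffian bound of Karpinski and Macintyre (1997) has an additional $t^2$ term. Both theorems are proved in Appendix B.

## 5 Conclusion

Tuning the smoothing weight or the normalization exponent needs a number of instances logarithmic in the number of labels. Tuning the damping factor needs a number logarithmic in the number of nodes. For all three, we determined the pseudo-dimension within an additive constant and the minimax risk within a factor $1+o(1)$.

We have not determined the dependence on $t$ in Theorem 4.2. It remains open whether the joint family has pseudo-dimension $O(\log n)$ on all instances.

# Appendix

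## A Proofs in Section 3

Write $M=D-\alpha W+\lambda\Delta$, which is positive definite in all our settings. With two classes $\pm1$, the *margin* $f$ is the difference of the two score columns in (1). It solves $Mf=D^\delta\Delta y$, and its sign is the prediction.

We will use the following fact: if $B\ge4$ and $2^x\le Bx$, then
$$x\le\log_2B+\log_2\log_2B+1.\tag{2}$$
Indeed, either $x\le4$ or $x\le2^{x/2}$. In both cases $x\le2\log_2B$, and we substitute this into $x\le\log_2B+\log_2x$.

### A.1 Proof of Lemma 3.4

We have
$$(I-\alpha D^{-\delta}WD^{\delta-1})^{-1}=D^{1-\delta}(D-\alpha W)^{-1}D^\delta,$$
and the left factor only rescales rows. This covers $\mathcal F_\alpha$ and $\mathcal F_\delta$. For $\mathcal F_\lambda$, divide the scores by $\lambda$. ∎

### A.2 Proof of Lemma 3.5

In (1), the difference of the scores of classes $j,j'$ at node $i$ is
$$\sum_{k\in L}(M^{-1})_{ik}\,d_k^\delta\,(Y_{kj}-Y_{kj'}).$$
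Up to sign, $\det(M)(M^{-1})_{ik}$ is a minor of $M$ that omits row $k$.

For $\mathcal F_\alpha$, this minor has degree at most $n-1$ in $\alpha$. For $\mathcal F_\lambda$, at most $\ell-1$ of its rows contain $\lambda$, so it has degree at most $\ell-1$.

For $\mathcal F_\delta$, the matrix $M$ is constant, so the difference is a combination of at most $\ell$ real exponentials in $\delta$. By Rolle's theorem and induction, a nonzero such combination has at most $\ell-1$ zeros. ∎

Classes absent from $L$ have score zero, and only the first of them can win a tie. So at most $c_*=\min\{c,\ell+1\}$ classes matter in any instance. By Lemma 3.5, the prediction at a site is constant between at most $\binom{c_*}2(K-1)$ breakpoints. Allowing for ties at the breakpoints, we obtain two consequences.

- **(P1)** Along any increasing sequence of hyperparameters, the prediction at a site changes at most $c_*^2K$ times.
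- **(P2)** Any $N$ sites receive at most $c_*^2KN$ prediction vectors.

### A.3 Proof of Lemma 3.6

If $m\ge p$ instances are shattered, their $mn$ sites give $2^m\le(\kappa nm/p)^p$. Apply (2) with $x=m/p$ to get the dimension bound. We turn to the risk.

*Reduction to sites.* Let $g_\rho$ be the indicator that a site is misclassified. Let $P$ be the law of $(X,i)$, with $X\sim\mathcal D$ and $i$ uniform in $[n]$. Let $\hat H$ be the average training loss.

For ERM and any fixed $\rho$, we have $\mathbb E\hat H(\hat\rho)\le H_{\mathcal D}(\rho)$. Hence the expected excess risk is at most
$$\mathbb E\sup_\rho\big(H_{\mathcal D}(\rho)-\hat H(\rho)\big)\le\mathbb E\sup_\rho\,(P-P_m)g_\rho .$$
The inequality is Jensen's, applied to the choice of one uniform node from each training instance.

*Nets.* We use Dudley's sampling argument. Let $Q$ be any distribution on sites and let $\eta\in(0,1]$. Suppose $e^{px}$ of the functions $g_\rho$ pairwise disagree with $Q$-probability more than $\eta$, where $x\ge1$.

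Draw $N=\lceil2px/\eta\rceil\le3px/\eta$ sites from $Q$. Some pair of functions agrees on all of them with probability at most $\frac12e^{2px}e^{-\eta N}<1$. So some $N$ sites distinguish all the functions, and $e^{px}\le(3\kappa x/\eta)^p$.

With $a=\ln(3\kappa/\eta)$, this says $x\le a+\ln x$. Hence $x\le2a$, and then $x\le a+\ln(2a)$. A maximal separated set is therefore an $\eta$-net whose size has logarithm at most
$$p(a+\ln(2a))\le2pa.\tag{3}$$

*Main term.* Take such a net for $Q=P$ and $\eta=(\ln\kappa)^{-2}$. By Hoeffding's lemma, each $(P-P_m)g_\rho$ is sub-Gaussian with variance proxy $1/(4m)$. The expected maximum over the net is thus at most
$$\sqrt{\frac{p(\ln\kappa+O(\ln\ln\kappa))}{2m}}.$$

*Remainder.* Consider the differences $g_\rho-g_{\rho'}$ with $P(g_\rho\ne g_{\rho'})\le(\ln\kappa)^{-2}$. Taking pairs of net points in (3) bounds their $L_2(Q)$ covering numbers by $(2\kappa/\epsilon)^{8p}$ for every $Q$. Theorem 2.1 with $\sigma=1/\ln\kappa$ bounds their contribution by
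$$O\Big(\frac1{\ln\kappa}\sqrt{\frac{p\ln\kappa}m}+\frac{p\ln\kappa}m\Big).$$
Adding the two terms proves the lemma. ∎

### A.4 Proof of Lemma 3.7

*Base graph.* It has nodes $v_k^\pm$ for $k\in[r]$, with true labels $\pm1$. In each family its margins are $f(v_k^\pm)=\pm\phi_k(\rho)$ with $\phi_k>0$.

- For $\mathcal F_\lambda$, label all $2r$ nodes and join $v_k^+$ to $v_k^-$ with weight $k$. Then $\phi_k=1/(\lambda+2k)$. By partial fractions, these functions span $\{P(\lambda)/\prod_k(\lambda+2k):\deg P<r\}$.
- For $\mathcal F_\delta$, do the same with weights $2^k$. Then $\phi_k=2^{k(\delta-1)}/(1+\alpha_0)$. These span $\{2^\delta P(2^\delta):\deg P<r\}$.
- For $\mathcal F_\alpha$, take the two unit-weight paths $v_1^+\cdots v_r^+$ and $v_1^-\cdots v_r^-$, and label only $v_1^\pm$. On one path, $\phi=\sum_{j\ge0}\alpha^j(D^{-1}W)^je_1$. So $\phi_k$ is positive on $(0,1)$ and vanishes to order exactly $k-1$ at $0$. By Cramer's rule, $\det(D-\alpha W)\phi_k$ is a polynomial of degree less than $r$. The orders of vanishing are distinct, so these polynomials form a basis of all polynomials of degree less than $r$.

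In each case, the span is a positive function times all polynomials of degree less than $r$ in an increasing function of $\rho$. For a probe $u$, place one root at each of its prescribed sign changes. This gives coefficients $a_{uk}$ such that $\sum_ka_{uk}\phi_k(\rho_j)$ is nonzero and has the prescribed sign for every $j$.

*Attaching the probes.* Join $u$ to $v_k^\pm$ with weight $\eta(1+\max\{\pm a_{uk},0\})$, where $\eta>0$. The resulting graph is connected.

Divide each probe's equation by $\eta$. The coefficients of the system are now continuous at $\eta=0$. There the system is block triangular and invertible: it consists of the base equations together with
$$\Big(2r+\sum_k|a_{uk}|\Big)f(u)=\alpha\sum_ka_{uk}\phi_k(\rho).$$
So at $\eta=0$, all margins have the required strict signs at the finitely many $\rho_j$. The same holds for small $\eta>0$. ∎

### A.5 Proof of Theorem 3.1

**Upper Bound.** Suppose $m\ge1$ instances are $\gamma$-shattered, and sort the $2^m$ witnessing hyperparameters. Between consecutive values, the loss of some instance changes by at least $2\gamma$.

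Each loss is an average over sites, so by (P1) its total variation is at most $c^2K$. Hence $2\gamma(2^m-1)\le mc^2K$, and so $2^m\le mc^2K/\gamma$. Apply (2).

**Lower Bound.** Let $r=\lfloor K/4\rfloor$. Then $r-1\ge K/16$, and there are $q=n-2r\ge n/2$ probes. Put $\beta=\lceil2\gamma n\rceil\le\min\{q,4\gamma n\}$, and form $\lfloor q/\beta\rfloor\ge1/(16\gamma)$ blocks of $\beta$ probes. Set
$$B=\lfloor q/\beta\rfloor(r-1)\ge \frac K{256\gamma}.$$

Let $b(1),\dots,b(T)$ be a binary sequence with at most $B$ changes. Divide its changes into consecutive runs of at most $r-1$, one run for each block. Let $b_i$ follow $b$ during run $i$ and be constant before and after it. Then $\sum_ib_i$ and $b$ have the same increments, so they differ by a constant.

Give all probes true label $+1$. By Lemma 3.7, we can make block $i$ err at $\rho_j$ exactly when $b_i(j)=1$, and keep all other nodes correct. The loss at $\rho_j$ is then a constant plus $(\beta/n)b(j)$, where $\beta/n\ge2\gamma$.

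Now let $2^m/m+2\le B$ and $T=2^m$. Apply this construction to each coordinate of the list in Theorem 2.3, using the same values $\rho_j$. The resulting $m$ instances are $\gamma$-shattered.

For large $B$ we may take $m=\log_2B+\log_2\log_2B-O(1)$. For bounded $B$, the ratio $K/\gamma$ is bounded and the claim is trivial. ∎

### A.6 Proof of Theorem 3.2

**Upper Bound.** By (P2), Lemma 3.6 applies with $p=1$ and $\kappa=c_*^2K$. Since $c_*\le K+1$, we always have $\ln\kappa=O(\ln K)$. For fixed $c$ we have $\ln\kappa=\ln K+O(1)$. Together with $R_m\le1$, this gives both upper bounds.

**Lower Bound.** For use in Appendix B, we allow $p$ groups of instances, each controlled by its own coordinate of the hyperparameter. For the present theorem, $p=1$.

Fix values $\rho_1,\dots,\rho_r$. For each $s\in\{\pm1\}^r$, Lemma 3.7 gives a graph $G_s$ with $q\ge n/2$ probes and the following property:

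> $(*)$ At $\rho_j$, all labeled nodes are correct and all probes are predicted $s_j$.

Choose a hidden vector $J$ uniformly from $[r]^p$. An instance is generated as follows.

1. Draw a uniform group $g$ and an independent pattern $s$, whose law is specified below.
2. Draw a sign $y$ with $\mathbb E[y\mid g,s]=2\epsilon s_{J_g}$.
3. Output $G_s$ in group $g$. All probes have true label $y$, and the other unlabeled nodes have independent fair labels.

We may assume that the learner observes the triples $(g,s,y)$. Let $h_g(s)\in[-1,1]$ be its average prediction on the probes of $G_s$ in group $g$. Any third class is counted as $+1$, which can only reduce its loss.

The learner's error rate on the probes is $\frac12-\epsilon\,\mathbb E_{g,s}[h_g(s)s_{J_g}]$. The comparator $(\rho_{J_g})_g$ has error rate $\frac12-\epsilon$ on the probes, and it is optimal on all other nodes. So the excess risk is at least
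$$\frac qn\,\epsilon\,\big(1-\mathbb E_{g,s}[h_g(s)s_{J_g}]\big).\tag{4}$$
This holds even if the learner may output a predictor outside the family.

*Part (a).* We use Assouad's method. Let $r$ be the largest power of two that is at most $K/4$. Let $s$ be uniform over the $\log_2r$ patterns $s^{(b)}$, where $s^{(b)}_j$ is the $b$-th bit of $j-1$, written as a sign. The $d=p\log_2r$ signs $s^{(b)}_{J_g}$ are then independent and fair.

Take $\epsilon=\frac18\min\{1,\sqrt{d/m}\}$. Flipping one of the $d$ signs changes the law of the sample by a KL divergence of
$$\frac md\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16m\epsilon^2}d\le\frac14 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Averaging over $J$ and the sample therefore gives $\mathbb E[h_g(s^{(b)})s^{(b)}_{J_g}]\le1/2$. So (4) has expectation at least $\epsilon/4$. Since $d=\Omega(p\log K)$, part (a) follows.

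*Part (b).* Let $r=\lfloor K/\ln K\rfloor$, so that $q/n=1-2r/n\to1$ and $\ln r\sim\ln K$. Let $s$ be uniform on $\{\pm1\}^r$. Fix $\xi\in(0,1/2)$ and put
$$\epsilon^2=(1-2\xi)\frac{p\ln r}{2m},$$
which tends to $0$. Write $\hat h_g(j)=\mathbb E_s[h_g(s)s_j]$. By Bessel's inequality, $\sum_j\hat h_g(j)^2\le1$.

Fix $g$ and the other coordinates of $J$. Let $\mathbb P_j$ be the law of the sample when $J_g=j$. Let $\mathbb P_0$ be its law when $y$ is a fair sign in group $g$. The log-likelihood ratio $Z_j=\ln(d\mathbb P_j/d\mathbb P_0)$ is the sum of $\ln(1+2\epsilon ys_j)$ over the samples in group $g$.

Under $\mathbb P_j$, the variable $Z_j$ has mean
$$\frac mp\big(2\epsilon^2+O(\epsilon^4)\big)=(1-2\xi+o(1))\ln r$$
and variance $O(m\epsilon^2/p)=O(\ln r)$. By Chebyshev's inequality, $\mathbb P_j(Z_j>(1-\xi)\ln r)=o(1)$, uniformly in $j$. Changing measure on the complementary event gives
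$$\frac1r\sum_j\mathbb E_j\hat h_g(j)^2\le o(1)+\frac{r^{1-\xi}}r\,\mathbb E_0\sum_j\hat h_g(j)^2\le o(1)+r^{-\xi}=o(1).$$
By Cauchy–Schwarz, (4) has expectation $(1-o(1))\epsilon$. Letting $\xi\to0$ proves part (b). ∎

### A.7 Proof of Theorem 3.3

The upper bound is inherited from Theorem 3.2. For the lower bound we replace Lemma 3.7 by the following.

**Lemma A.1.** *There is a constant $C$, depending at most on $\alpha_0$, such that for every even $r$ there are values $\rho_1,\dots,\rho_r$ with the following property. For every $s\in\{\pm1\}^r$ with $\sum_js_j=0$ and every $n>Cr^4$, some connected simple unweighted graph on $n$ nodes satisfies $(*)$. All but at most $Cr^4$ of its nodes are probes. For $\mathcal F_\alpha$, it has exactly two labeled nodes.*

Given the lemma, let $r$ be the largest power of two with $2Cr^4\le K$. The bit patterns $s^{(b)}$ have sum zero, and $\log r=\Omega(\log K)$. Designate exactly $\lceil n/2\rceil$ probes in each graph. The proof of Theorem 3.2(a) now applies unchanged.

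**Proof of Lemma A.1.** The probes are leaves attached to an unlabeled *hub* $u$. Each has margin $\alpha f(u)$, so it suffices to control the hub and the labeled nodes.

Suppose first that $\alpha<1$. Let $f^0$ solve the equations at all nodes other than $u$, with $f^0(u)=0$. Let $h$ solve the corresponding homogeneous equations, with $h(u)=1$. Then $f=f^0+f(u)h$, and $0\le h\le1$ by the maximum principle.

Put $\Phi=\sum_{v\sim u}f^0(v)$, to which the probes contribute nothing. The equation at $u$ reads $\big(d_u-\alpha\sum_{v\sim u}h(v)\big)f(u)=\alpha\Phi$. Hence
$$\operatorname{sign}f(u)=\operatorname{sign}\Phi,\qquad\|f-f^0\|_\infty\le\frac{\alpha|\Phi|}{(1-\alpha)d_u}.\tag{5}$$

**The family $\mathcal F_\alpha$.** Take two labeled nodes $z^\pm$ and put $N=13r^2$. For each $k\in[r]$, join $z^{s_k}$ to $u$ by a path with $N-k$ interior nodes. Give $3(r+k)^2$ of these interior nodes two extra leaves each. This uses $O(r^3)$ nodes, and both labeled nodes have degree $r/2$. Take the hyperparameter values $\alpha_j=2\cdot64^{-(r+j)}$.

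Deleting $u$ and the probes leaves two trees, rooted at $z^\pm$. By induction from the leaves,
$$\frac{f^0(v)}{f^0(\text{parent of }v)}=\frac\alpha{d_v-\alpha\theta_v}\le1,$$
where $\theta_v\in[0,d_v-1]$ is the sum of the same ratios over the children of $v$. So this ratio is $\alpha/d_v$ times a factor in $[1,(1-\alpha)^{-1}]$. Likewise, $\pm f^0(z^\pm)$ is $(r/2)^{-1/2}$ times such a factor.

At $\alpha_j$, path $k$ therefore contributes to $\Phi$ the amount
$$s_k\,(r/2)^{-1/2}\,(\alpha_j/2)^{N-k}\,2^{-3(r+k)^2}\,\omega_{jk}=C_j\,s_k\,8^{-(k-j)^2}\,\omega_{jk}.$$
Here $C_j>0$ does not depend on $k$, and $1\le\omega_{jk}\le(1-\alpha_j)^{-N}\le2$. The terms with $k\ne j$ have total absolute value at most $4C_j\sum_{i\ge1}8^{-i}<C_j$. Thus $\operatorname{sign}\Phi=s_j$.

Also $|\Phi|/d_u\le2(r/2)^{-1/2}$. By (5), $\|f-f^0\|_\infty<(r/2)^{-1/2}$, so both labeled nodes are correct.

**The family $\mathcal F_\delta$.** For $k\in[r]$ and $i\ge0$, a *$(k,i)$-arm* is a path from $u$, through $i$ unlabeled nodes, to a labeled node $z$ that carries $k-1$ extra leaves. Thus $d_z=k$.

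In $f^0$ the arms do not interact. We have $y_zf^0(z)\ge k^{\delta-1}\ge1/r$. The arm contributes $y_zk^\delta\psi_{k,i}$ to $\Phi$, where $\psi_{k,i}>0$ does not depend on $\delta$. Directly,
$$\psi_{k,0}=\frac1{k-(k-1)\alpha_0^2}\in[1/r,1].$$
Insert one more node next to the hub. Its equation is $2\psi_{k,i+1}=\alpha_0(\psi_{k,i}+\theta\psi_{k,i+1})$, where $\theta\in[0,1]$ by the maximum principle. Hence
$$\alpha_0/2\le\psi_{k,i+1}/\psi_{k,i}\le\alpha_0.$$
By greedy expansion, every number in $[-1/r,1/r]$ is within $\alpha_0^T$ of a signed sum of $\psi_{k,0},\dots,\psi_{k,T}$ that uses each term at most $2/\alpha_0$ times.

Take $\delta_j=(j-1)/r$ and solve $\sum_ka_kk^{\delta_j}=s_j$ for $j\in[r]$. This is a Vandermonde system whose nodes $k^{1/r}$ lie in $[1,2]$ and are at least $r^{-2}$ apart. The Lagrange formula gives $|a_k|\le(3r^2)^r$.

Put $\mu=(1-\alpha_0)/(4r(3r^2)^r)$, and choose $T=O(r\log r)$ with $r^2\alpha_0^T<\mu$. Attach arms according to the expansions of the numbers $\mu a_k$. This uses $O(r^4)$ nodes.

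At $\delta_j$ we have $|\Phi-\mu s_j|<\mu$, so $\operatorname{sign}\Phi=s_j$. By (5), $\|f-f^0\|_\infty<2\mu/(1-\alpha_0)<1/r$, so all labeled nodes are correct.

**The family $\mathcal F_\lambda$.** Here unlabeled leaves do not affect any other margin, so we attach the probes last. Take two adjacent hubs $u,u'$. We adapt the R–2R ladder used in digital-to-analog converters. For $k\in[r]$ and $i\ge1$, a *$(k,i)$-ladder* consists of:

- two paths $x_0\cdots x_i$ and $x_0'\cdots x_i'$, where $x_0$ and $x_0'$ are labeled $\sigma$ and $-\sigma$ for some sign $\sigma$;
- $k$ two-edge paths from $x_0$ to $x_0'$;
- a four-edge path from $x_a$ to $x_a'$ for each $1\le a\le i$;
- a two-edge path from $x_i$ to $u$, and another from $x_i'$ to $u'$.

Let $f^0$ be the solution with both hubs held at zero. On a ladder,
$$f^0(x_a)=-f^0(x_a')=\frac{\sigma\,2^{-a}}{\lambda+k+1/2},$$
and $f^0$ is linear along the connecting paths. To verify this, note that the left side of the equation at $x_a$, for $a\ge1$, is $f^0(x_a)(-1+\frac12+\frac12)=0$. At $x_0$ it is $(\lambda+k+\frac12)f^0(x_0)=\sigma$. So the ladder contributes $\sigma2^{-i-1}/(\lambda+k+\frac12)$ to $\Phi=\sum_{v\sim u}f^0(v)$.

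The graph has an automorphism that swaps the hubs and reverses all labels, so $f(u')=-f(u)$. Thus $f=f^0+f(u)h$, where $h$ is the homogeneous solution with $h(u)=1$ and $h(u')=-1$. Again $|h|\le1$.

The equation at $u$ is $f(u)\sum_{v\sim u}(1-h(v))=\Phi$. The sum is at least $2$, because $u'\sim u$. Hence $\operatorname{sign}f(u)=\operatorname{sign}\Phi$ and $\|f-f^0\|_\infty\le|\Phi|$.

Take $\lambda_j=j$. Let $P(\lambda)=\pm\prod(\lambda-j-\frac12)$, where the product is over those $j$ with $s_j\ne s_{j+1}$. Choose the sign so that $\operatorname{sign}P(j)=s_j$, and expand
$$\frac{P(\lambda)}{\prod_{k=1}^r(\lambda+k+\frac12)}=\sum_{k=1}^r\frac{a_k}{\lambda+k+\frac12}.$$
The residue formula gives $|a_k|\le(3r)^r$. At each $\lambda_j$, the left side has absolute value at least $(6r)^{-r}$.

Put $\mu=(3r)^{-r}/(16r^2)$. Truncate the binary expansion of each $|\mu a_k|$ after $T=O(r\log r)$ digits, where $r2^{-T}<\mu(6r)^{-r}$. For each nonzero digit $2^{-i-1}$, attach a $(k,i)$-ladder with $\sigma=\operatorname{sign}a_k$. This uses $O(r^4)$ nodes.

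At $\lambda_j$ we then have $\operatorname{sign}\Phi=s_j$ and $|\Phi|\le1/(16r)$. Every labeled node has $|f^0|\ge1/(3r)$, so it is classified correctly. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

**Upper Bound.** The determinants of $I-AS$ and $D-W+\Lambda\Delta$ are positive, the first because $\|AS\|<1$. As in A.2, each score multiplied by the relevant determinant is a polynomial of degree at most $K$ in the $p$ hyperparameters.

The predictions at $N$ sites are determined by the signs of at most $N\binom{c_*}2$ differences of these polynomials. By Theorem 2.2, Lemma 3.6 applies with $\kappa=11c_*^2K$. This gives all the upper bounds.

**Lower Bound.** An instance whose nodes all have type $g$ behaves as an instance of the one-parameter family, controlled by coordinate $g$. Take one copy of the shattered set from A.5 for each type. Their union is shattered, which gives the pseudo-dimension bound. The risk bounds were proved for general $p$ in A.6. ∎

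### B.2 Proof of Theorem 4.2

We use Collins's projection theorem (Basu et al., 2006, Sections 5.1 and 11.1). Let $\mathcal P$ be a set of $s$ polynomials of degree at most $d$ in $(x,w)\in\mathbb R^k\times\mathbb R$. There is a set of $(sd)^{O(1)}$ polynomials in $x$, of degree $O(d^2)$, with two properties.

1. Each is formed from the coefficients, with respect to $w$, of at most two members of $\mathcal P$.
2. If their signs are constant on a connected semi-algebraic set $U$, then $U\times\mathbb R$ splits into graphs of continuous functions on $U$ and the bands between them. The signs of $\mathcal P$ are constant on each piece.

**Upper Bound.** Fix $N$ sites. For each site, introduce at most $t$ variables to stand for the values $d_k^\delta$, $k\in L$. Let $z$ collect all these variables.

Each relevant score difference, multiplied by $\det M>0$, is a polynomial of degree at most $n$ in $(z,\alpha,\lambda)$. It involves at most $t$ coordinates of $z$. Let $\mathcal P$ consist of these $O(Nn^2)$ polynomials.

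Apply the projection theorem twice, eliminating $\lambda$ and then $\alpha$. This gives $(Nn)^{O(1)}$ polynomials in $z$. Each has degree $O(n^4)$ and involves at most $4t$ variables, so it has $n^{O(t)}$ monomials.

Along the curve $z(\delta)$, each of these polynomials becomes a sum of $n^{O(t)}$ real exponentials. It therefore vanishes identically or has $n^{O(t)}$ zeros. These zeros cut $[0,1]$ into $(Nn^t)^{O(1)}$ points and intervals.

On each piece, $z(\delta)$ stays in one connected component $U$ of a sign condition of the projected polynomials. The cylinder $U\times\mathbb R^2$ splits into cells on which $\mathcal P$ has constant signs, and each cell projects onto all of $U$. So the set of sign vectors obtained by varying $(\alpha,\lambda)$ is the same for every $\delta$ in the piece. By Theorem 2.2, this set has size $(Nn)^{O(1)}$.

In total there are $(Nn^t)^{O(1)}$ prediction vectors. Lemma 3.6 applies with $p=O(1)$ and $\kappa=O(n^t)$, which gives both upper bounds.

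**Lower Bound.** The joint family contains $\mathcal F_\alpha$, whose hard instances have two labeled nodes. The dimension bound of A.5 passes to any larger family. So does the risk bound of A.6, since it holds for arbitrary predictors. Hence $\operatorname{Pdim}=\Omega(\log n)$ and $R_m=\Omega(\min\{1,\sqrt{\log n/m}\})$. ∎
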